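# The price of correcting for attenuation: a trichotomy for measures of latent dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Two latent responses are measured on $N$ units, each by a fixed number of conditionally independent, identically distributed replicates. We ask when a lower confidence bound for their dependence, valid for every latent law and every noise or missingness mechanism, can reach the true value. Let the reliabilities of the two measurements be of orders $r_1\le r_2$. For each $f$-information, the required sample size in the worst case over latent laws takes one of three values:

- $r_1^{-2}$ if $f$ is quadratic, and also for the maximal correlation;
- $(r_1r_2)^{-2}$ if $f$ is operator convex but not quadratic, as for mutual information;
- $r_1^{-4}$ otherwise, as for total variation.

Two replicates suffice in the first two cases, and the third needs four. Sufficiency holds under a completeness condition on the measurements. Necessity holds whenever their likelihood ratios are $1+O(\sqrt r)$. When one response is finite and the other is binary and observed, we also find the exact best bound between the thresholds. It is governed by the less noisy order of information theory.

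**Keywords:** attenuation; measurement error; non-ignorable missing data; honest confidence bounds; operator convexity; sample complexity

## 1 Introduction

We study which statements about the dependence of two quantities can be supported by replicated noisy measurements, and how much data each statement needs.

Franks et al. (2015) combined 27 yeast data sets and estimated the correlation between latent mRNA and protein levels at 0.82, against published values mostly between 0.3 and 0.6. They proved, in special cases of a normal model, that noise, shared errors and non-ignorable missingness each attenuate correlation. Their scientific conclusion is a lower bound: the two levels are more tightly coupled than the raw data suggest.

Two questions remain. One is whether such a bound can be had without a model for the latent levels or the instruments, which Franks et al. explore by simulation. The other, raised in their discussion, is whether correlation is the right measure of coordination. We show that these questions are linked. Once the model is dropped, the choice of measure determines how the sample size must grow with the noise.

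The correction of correlations by replication is due to Spearman (1904). Later work identifies entire latent distributions from three measurements, assuming injectivity or a bound on the number of latent classes (Hu and Schennach 2008; Allman et al. 2009). Li et al. (2023) use a similar completeness assumption for self-censored data. Such assumptions generally cannot be tested (Canay et al. 2013), so we use them only for power and never for validity. Vandermeulen and Scott (2019) show that four replicates, but not three, distinguish a finite mixture with linearly independent components from all other finite mixtures. These results do not say which features of the latent law are cheap to establish.

Closest on the technical side, Bach (2022, 2026) bounds $f$-divergences from below using second-moment matrices, with closed forms when $f$ is operator convex. We show that in our problem operator convexity is also necessary.

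### 1.1 A motivating example

Let $U$ and $V$ be uniform signs that agree with probability $3/4$. We observe $V$ and two replicate signs $X_1,X_2$ with $E(X_j\mid U)=\eta U$, where $\eta\le1/2$. In a rival model, $U'=V$ with probability $1/4$, $U'=0$ otherwise, and $E(X_j\mid U')=2\eta U'$.

In both models $EX_1X_2=\eta^2$, $EX_jV=\eta/2$, and odd moments vanish, so the data have the same law. The maximal correlation is $1/2$ in both. The mutual information rises from 0.19 to 0.25 bits in the rival, so a lower bound on it survives. But the least error in predicting $V$ rises from $1/4$ to $3/8$. No amount of such data can establish the true accuracy.

### 1.2 Contributions of this work

Theorem 1 gives the necessary and sufficient sample size for every $f$-information, in the worst case over latent laws, under conditions (C) and (W) below. Theorem 2 shows that, for finite latent tables and equal reliabilities, mutual information and total variation admit no positive bound below the threshold. Theorem 3 gives the exact best bound between thresholds for a finite latent variable and an observed binary response. Theorem 4 finds the same separation between correlation and information in a normal model with logistic missingness.

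Several tools are borrowed. The confidence bound follows the one-sided approach of Donoho (1988). Sufficiency for operator convex $f$ is a short application of Bach's weighted chi-square representation. Moment matching at low signal strength is familiar from Bandeira et al. (2020) and Wu and Yang (2020). The matrix decompositions in Appendix A have relatives in Davis (1957), Matsumoto (2013) and Davidson and Kennedy (2021), and the duality behind Theorem 3 is of the kind used by Bach (2022). To our knowledge the classification, its matching lower bounds, and the exact intermediate bound are new.

## 2 Methods

### 2.1 A model with arbitrary measurement processes

A *model* consists of a law $P$ for a latent pair $(U,V)$ and two Markov kernels, or *channels*, $K$ and $H$. All spaces are standard Borel. Given $(U,V)$, the readings
$$X_1,\dots,X_m\sim K_U,\qquad Y_1,\dots,Y_m\sim H_V$$
are independent. We observe $N$ independent copies of the readings, one for each gene. The number $m\ge2$ is fixed.

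A reading may be a vector of results from several laboratories, and may contain a symbol for a missing value. Nonlinear distortion and non-ignorable missingness are thus part of the channel.

Errors shared by replicates can be absorbed into $U$ and $V$. This leaves our estimands unchanged if the shared errors on the two sides are generated independently from $U$ and from $V$.

Replicates must follow the same channel. If each could have its own, the choice $U=(X_1,\dots,X_m)$ would always fit, and no correction would be possible.

#### 2.1.1 Measures of coordination

Let $Q$ be the product of the marginals of $P$, and let $f:(0,\infty)\to\mathbb R$ be convex and not affine, with $f(1)=0$. The *$f$-information* is
$$I_f=\int f(dP/dQ)\,dQ,$$
with the usual limiting conventions. It decreases under processing of either variable, is lower semicontinuous on finite tables, and is the supremum of its values over finite partitions of the two latent spaces (Liese and Vajda 2006). The *maximal correlation* $\varrho$ is the supremum of $\operatorname{Cor}\{F(U),G(V)\}$ over square-integrable $F,G$.

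A continuous function $f$ is *operator convex* on an interval if $f\{(A+B)/2\}\preceq\{f(A)+f(B)\}/2$ for symmetric matrices of every size with spectra in that interval. Such functions are smooth in the interior (Bhatia 1997, Ch. V). On $(0,\infty)$, those with $f(1)=0$ are exactly
$$f(x)=f'(1)(x-1)+\int_{[0,1]}\frac{(x-1)^2}{tx+1-t}\,\sigma(dt),\tag{1}$$
with $\sigma$ a finite positive measure. This is equation (7) of Bach (2022) after a change of variable. The quadratic case is $\sigma((0,1])=0$.

#### 2.1.2 Reliability

Fix $P$ and let the channels depend on $N$. On each reading space, fix nested finite partitions, called *bins of level* $\ell=1,2,\dots$, that generate the $\sigma$-field. A *score* $a$ is a function of a reading. Its *true score* is $Ka(u)=E\{a(X)\mid U=u\}$.

Let $r=r_N\in(0,1]$. Call $F\in L^4(P_U)$ *reachable* if there are scores $a_N$, constant on the bins of one fixed level, with
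$$\sup|a_N|=O(r^{-1/2}),\qquad Ka_N\to F\ \text{ in }L^4(P_U).$$
The reachable functions form a linear space. We use two conditions.

**(C)** The reachable functions are dense in $L^4(P_U)$.

**(W)** For a constant $B$ and all $u$ and $N$, $|dK_u/d\Lambda-1|\le B\sqrt r$, where $\Lambda$ is the marginal law of a reading.

Condition (C) is completeness at reliability $r$. Condition (W) says the signal is weak, and implies that every score has test–retest correlation $O(r)$. We apply these conditions to $K$ with $r=r_1$ and to $H$ with $r=r_2$, labeling the responses so that $r_1\le r_2$.

For an example, let $K^0$ be complete, meaning that $E\{h(U)\mid X\}=0$ implies $h=0$ for integrable $h$. Dilute it with background:
$$K_u=\sqrt r\,K^0_u+(1-\sqrt r)\Lambda_0.$$
For any bin function $a$, the score $\{a-(1-\sqrt r)\Lambda_0a\}/\sqrt r$ has true score $K^0a$. These true scores are dense in $L^4$ by completeness and duality, so (C) holds. If $U$ is finite and the densities $dK^0_u/d\Lambda_0$ are bounded, (W) holds too.

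### 2.2 Inference via honest lower bounds

Fix $\gamma\in(0,1)$ and an estimand $T$. A statistic $L$ is *honest* if $\Pr(L\le T)\ge1-\gamma$ in every model and for every $N$. It is *consistent* along a sequence of models with latent law $P$ if $\Pr(L\ge c)\to1$ for all $c<T(P)$. Honesty is required whether or not (C) and (W) hold.

Let $\Pi_\ell(M)$ be the vector of probabilities of the $2m$ readings binned at level $\ell$ under model $M$, and let $\hat\Pi_\ell$ be its empirical version. Define
$$\hat L=\inf\Big\{T(M):\ \|\Pi_\ell(M)-\hat\Pi_\ell\|_2^2\le\frac{2^\ell}{\gamma N}\text{ for all }\ell\le N\Big\}.\tag{2}$$
At the true model, $E\|\Pi_\ell-\hat\Pi_\ell\|_2^2\le1/N$. Markov's inequality and a union bound therefore show that $\hat L$ is honest. It uses no knowledge of the channels or the reliabilities.

## 3 Theory

We state and discuss the results here. Proofs are in the Appendix. A *table* is a latent law on a finite product set with all entries positive.

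### 3.1 Three prices of noise

Define $N_f$ as follows.

| Case | Function $f$ | Examples | $N_f$ |
|---|---|---|---|
| I | quadratic | mean square contingency | $r_1^{-2}$ |
| II | operator convex, not quadratic | mutual information, squared Hellinger, Jensen–Shannon | $(r_1r_2)^{-2}$ |
| III | not operator convex | total variation, power divergences of order above 2 | $r_1^{-4}$ |

**Theorem 1.** *Fix $m\ge2$, $f$, and any sequences $0<r_1\le r_2\le1$.*

*(a) Suppose $N/N_f\to\infty$, and in case III suppose $m\ge4$. Then $\hat L$ is consistent for $I_f$, for every latent law and all channels satisfying (C).*

*(b) There is a table $P$, depending only on $f$, such that for all channels satisfying (W), no honest bound is consistent for $I_f$ unless $N/N_f\to\infty$. In case III with $m\le3$, none is consistent if $r_1\to0$, however slowly.*

*The maximal correlation obeys the statements of case I.*

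Thus, among $f$-informations, only the quadratic one always has the same price as correlation. In case II, noise in both responses is paid for. In case III, even a perfect measurement of one response does not help. Any fixed number of replicates beyond four leaves all three orders unchanged.

### 3.2 All or nothing at equal reliabilities

Below the threshold, the failure can be total and can occur at every table.

**Theorem 2.** *Let $r_1=r_2=r$, let $P$ be any table, and let the channels satisfy (W). Suppose $f(0+)<\infty$ and $f(x)=o(x^2)$ as $x\to\infty$. If $Nr^4\to0$, every honest bound for $I_f$ satisfies*
$$\limsup\Pr(L\ge c)\le\gamma\qquad\text{for every }c>0.$$

This covers mutual information, squared Hellinger distance and total variation. If (C) also holds and $r^{-2}\ll N\ll r^{-4}$, the full maximal correlation can be established, while no fixed positive value of these measures can. The data cannot exclude that a small fraction of genes with extreme levels carries all the correlation.

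### 3.3 The best bound between the thresholds

Now let $V\in\{0,1\}$ be observed exactly. Honesty and the infimum in (2) refer to models of this kind. Put $p(u)=\Pr(V=1\mid U=u)$, and consider $T_g=Eg\{p(U)\}$ for a continuous $g$ on $[0,1]$. This includes the Bayes risk of every bounded decision problem about $V$.

For probability laws on $[0,1]$, write $\mu\succeq\nu$ if they have the same mean and
$$\int\frac{\alpha^2}{\beta}\,d\mu\ \ge\int\frac{\alpha^2}{\beta}\,d\nu\quad\text{for all affine }\alpha,\beta\text{ with }\beta>0\text{ on }[0,1].\tag{3}$$
These integrals are, up to constants, chi-square divergences between mixtures of the two laws of $U$ given $V$. By the chi-square criterion of Makur and Polyanskiy (2018), $\succeq$ is the *less noisy* order of Körner and Marton (1977).

Let $\mathcal O$ be the set of finite sums of affine functions and ratios $\alpha^2/\beta$. Its members are operator convex.

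**Theorem 3.** *Let $P$ be a table with $V$ binary and observed, and let $\nu$ be the law of $p(U)$. Then*
$$T_g^\flat:=\inf_{\mu\succeq\nu}\int g\,d\mu=\sup\Big\{\int g_0\,d\nu:\ g_0\in\mathcal O,\ g_0\le g\Big\}.\tag{4}$$

*(a) If $K$ satisfies (C) and $Nr^2\to\infty$, then $\Pr(\hat L\ge c)\to1$ for all $c<T_g^\flat$.*

*(b) If $K$ satisfies (W), $r\to0$, and either $Nr^4\to0$ or $m\le3$, then every honest bound has $\limsup\Pr(L\ge c)\le\gamma$ for all $c>T_g^\flat$.*

*(c) For the misclassification rate $E\min(p,1-p)$, the corresponding best upper bound is*
$$\inf_{0<t<1}E\,\frac{p(1-p)}{tp+(1-t)(1-p)}.\tag{5}$$

At $t=1/2$, the expectation in (5) is the limiting nearest-neighbor error of Cover and Hart (1967). In the example of Section 1.1, (5) equals $3/8$, so the rival given there is least favorable.

## 4 Results for the normal model with logistic missingness

Consider the following special case of the model of Franks et al. (2015). The pair $(U,V)$ is standard bivariate normal with correlation $\psi$, where $0<|\psi|<1$. Before censoring, the replicates are $\sqrt r\,U+Z_j$ and $\sqrt r\,V+Z_j'$, with independent standard normal errors. Each is independently recorded with a probability that is a logistic function of its value, with fixed parameters for each response.

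For fixed $r$ these channels are complete. Indeed, $E\{h(U)\mid X\}=0$ forces a normal convolution of $h\,dP_U$ to vanish, so $h=0$. Theorem 1(a) then applies, although (2) uses neither normality nor the logistic form.

When $r\to0$, only affine functions are reachable and (C) fails. The separation between correlation and information nevertheless persists.

**Theorem 4.** *In this model, let $r\to0$.*

*(a) An honest consistent bound for $\varrho=|\psi|$ exists if and only if $Nr^2\to\infty$. In that case $\hat L$ is one.*

*(b) If $Nr^4\to0$ and $f$ is as in Theorem 2, every honest bound for $I_f$ has $\limsup\Pr(L\ge c)\le\gamma$ for every $c>0$.*

*Both impossibility statements hold even if the noise and missingness mechanisms are known, so that honesty is required only over latent laws.*

## 5 Discussion

The three prices have a common explanation. A product of $i$ true scores of $U$ and $j$ true scores of $V$ has a mean that can be estimated once $Nr_1^ir_2^j$ is large. Correlation uses moments with $i+j\le2$. Operator convex informations also use $(i,j)=(2,2)$. The remaining ones use $(4,0)$. The lower bounds show that no other use of the data avoids these costs.

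The results have limits. They concern orders of magnitude, with independent genes, a fixed latent law and a fixed number of replicates. Theorem 1(b) is a worst-case statement, and special tables can be cheaper. The bound (2) establishes what is attainable, but we give no efficient algorithm for it. We have not reanalyzed the yeast data, whose laboratories used different protocols.

### 5.1 Substantive conclusions

The choice of correlation by Franks et al. has a justification that does not depend on normality. In its scale-free form, correlation can be corrected for attenuation at the smallest of the three prices, with a guarantee that holds under arbitrary noise and missingness in identically run replicates.

A corrected correlation should not be converted into an amount of information or a prediction accuracy unless the latent model is trusted. In the normal model, mutual information is a function of $\psi$. Yet by Theorem 4 there is a wide range of sample sizes in which $|\psi|$ can be established and no fixed positive mutual information can.

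## References

Allman ES, Matias C, Rhodes JA. Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* 2009; 37.

Bach F. Sum-of-squares relaxations for information theory and variational inference. 2022; arXiv:2206.13285.

Bach F. A spectral framework for closed-form relative density estimation. 2026; arXiv:2605.10668.

Bandeira AS, Niles-Weed J, Rigollet P. Optimal rates of estimation for multi-reference alignment. *Math. Stat. Learn.* 2020; 2.

Bhatia R. *Matrix Analysis.* Springer; 1997.

Canay IA, Santos A, Shaikh AM. On the testability of identification in some nonparametric models with endogeneity. *Econometrica* 2013; 81.

Cover TM, Hart PE. Nearest neighbor pattern classification. *IEEE Trans. Inf. Theory* 1967; 13.

Davidson KR, Kennedy M. Choquet order and hyperrigidity for function systems. *Adv. Math.* 2021; 385.

Davis C. A Schwarz inequality for convex operator functions. *Proc. Amer. Math. Soc.* 1957; 8.

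Donoho DL. One-sided inference about functionals of a density. *Ann. Statist.* 1988; 16.

Franks AM, Csárdi G, Drummond DA, Airoldi EM. Estimating a structured covariance matrix from multi-lab measurements in high-throughput biology. *J. Amer. Statist. Assoc.* 2015; 110:27–44.

Hu Y, Schennach SM. Instrumental variable treatment of nonclassical measurement error models. *Econometrica* 2008; 76.

Körner J, Marton K. Comparison of two noisy channels. In *Topics in Information Theory.* North-Holland; 1977.

Lancaster HO. Some properties of the bivariate normal distribution considered in the form of a contingency table. *Biometrika* 1957; 44.

Li Y, Miao W, Shpitser I, Tchetgen Tchetgen EJ. A self-censoring model for multivariate nonignorable nonmonotone missing data. *Biometrics* 2023; 79.

Liese F, Vajda I. On divergences and informations in statistics and information theory. *IEEE Trans. Inf. Theory* 2006; 52.

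Makur A, Polyanskiy Y. Comparison of channels: criteria for domination by a symmetric channel. *IEEE Trans. Inf. Theory* 2018; 64.

Matsumoto K. A new quantum version of $f$-divergence. 2013; arXiv:1311.4722.

Spearman C. The proof and measurement of association between two things. *Amer. J. Psychol.* 1904; 15:72–101.

Vandermeulen RA, Scott CD. An operator theoretic approach to nonparametric mixture models. *Ann. Statist.* 2019; 47.

Wu Y, Yang P. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 2020; 48.

## A Proofs

Primes on random variables, laws and estimands refer to a rival model. Constants $C$ do not depend on $N$.

### A.1 Theorem 1(a)

Suppose $\Pr(\hat L<c)\ge\epsilon$ along a subsequence, for some $c<T(P)$ and $\epsilon>0$. With probability at least $1-\epsilon/2$, the true model satisfies $\|\Pi_\ell-\hat\Pi_\ell\|^2\le2^{\ell+1}/(\epsilon N)$ for all $\ell$. The two events intersect. Hence there are nonrandom models $M_N'$ with
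$$T(M'_N)<c,\qquad\|\Pi_\ell(M_N')-\Pi_\ell\|=O(N^{-1/2})\ \text{ for each }\ell.$$
We obtain a contradiction by showing that $\liminf T(M_N')\ge T(P)$.

For a reachable $F$ with scores $a_N$, let $F'$ be the true score of $a_N$ in $M'_N$. Define $G'$ likewise on the other side. For $i,j\le m$, the moment $E'(F_1'\cdots F_i'G_1'\cdots G_j')$ is the mean of a product of scores applied to distinct replicates. It differs from the corresponding mean in the true model by $O\{(Nr_1^ir_2^j)^{-1/2}\}$. By Hölder's inequality,
$$E'(F_1'\cdots F_i'G_1'\cdots G_j')\to E(F_1\cdots F_iG_1\cdots G_j)\tag{6}$$
whenever $i,j\le m$, $i+j\le4$ and $Nr_1^ir_2^j\to\infty$.

*Cases I and II.* Let $\chi_t$ be the information generated by $(x-1)^2/(tx+1-t)$. By (1), $I_f=\int\chi_t\,\sigma(dt)$. Pointwise maximization and truncation give
$$\chi_t=\sup_{W\in L^2(P+Q)}J_t(W),\qquad J_t(W)=2\int W\,d(P-Q)-\int W^2\,d\{tP+(1-t)Q\}.$$
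By (C) and the Cauchy–Schwarz inequality, products $FG$ of reachable functions approximate indicators of rectangles in $L^2(P+Q)$. The supremum may therefore be restricted to finite sums $W=\sum F_kG_k$.

Put $W'=\sum F_k'G_k'$. Then $J_t'(W')$ is a polynomial in moments with $i,j\le2$. For $t=0$ it involves only moments with $i+j\le2$, since $Q'$ is a product measure. Thus (6) gives $\liminf\chi_t'\ge J_t(W)$, and hence $\liminf\chi_t'\ge\chi_t$. This holds for $t=0$ in case I and for all $t$ in case II. Fatou's lemma finishes both cases.

For $\varrho$, (6) with $i+j\le2$ gives $\operatorname{Cor}(F',G')\to\operatorname{Cor}(F,G)$ for nonconstant reachable $F,G$. Take the supremum.

*Case III.* Fix finite partitions $\{A_i\}$ and $\{B_j\}$ of the latent spaces. Choose reachable $F_i,G_j$ within $\varepsilon<1$ of their indicators in $L^4$. Consider the quartic
$$D(x)=\sum_ix_i^2(1-x_i)^2+\Big(\sum_ix_i-1\Big)^2.$$
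The distance from $x$ to the nearest standard basis vector is at most $C\sqrt{D(x)}$. To see this, round each $x_i$ to $n_i\in\{0,1\}$, so that $|x_i-n_i|\le2|x_i(1-x_i)|$. The vector $n$ is then within $|\sum n_i-1|$ of a basis vector.

For $F=(F_i)$, (6) gives $E'D(F')\to ED(F)=O(\varepsilon^2)$. Assigning each rival state to the basis vector nearest $F'$ yields a partition $\{A_i'\}$ with $\limsup\|F_i'-1_{A_i'}\|_2\le C\varepsilon$. Construct $\{B_j'\}$ in the same way. Applying (6) to $F_i'G_j'$ gives
$$\limsup|P'(A_i'\times B_j')-P(A_i\times B_j)|\le C\varepsilon.$$
Now let $\varepsilon\to0$. By data processing and lower semicontinuity, $\liminf I_f'$ is at least the $f$-information of the array $P(A_i\times B_j)$. Take the supremum over partitions. ∎

### A.2 Three lemmas

**Lemma 1.** *Suppose a rival model has estimand less than $c$. Suppose also that, for one gene, the chi-square divergence of its readings from the true law is at most $\Delta$. Then in the true model every honest $L$ satisfies*
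$$\Pr(L<c)\ge(1-\gamma)^2e^{-N\Delta},\qquad\Pr(L\ge c)\le\gamma+(e^{N\Delta}-1)^{1/2}.$$

*Proof.* The likelihood ratio for $N$ genes has second moment at most $e^{N\Delta}$. The rival gives probability at least $1-\gamma$ to $\{L<c\}$. Both claims follow from the Cauchy–Schwarz inequality. ∎

Let $P$ be a table, and write $\eta_k=\sqrt{r_k}$. Let the coordinates of $y(U)$ form an orthonormal basis of the centered functions of $U$, and define $z(V)$ similarly. Under (W),
$$dK_u/d\Lambda=1+\eta_1\,y(u)\cdot h,\qquad|h|\le B,\qquad\int h\,d\Lambda=0,$$
for a vector function $h$ of the reading. The same holds for $H$.

We specify a rival by a finite latent pair $(U',V')$ and vectors $y'(U')$ and $z'(V')$. Its channels are obtained by substituting $y'$ for $y$ and $z'$ for $z$. They are probability kernels once $B\eta_1|y'|\le1$ and $B\eta_2|z'|\le1$. A *one-sided* rival keeps the law of $V$ and the channel $H$.

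**Lemma 2.** *(i) If $\eta_1(1+\max|y'|)\to0$ and $\eta_2(1+\max|z'|)\to0$, then for large $N$ one may take*
$$\sqrt\Delta=C\sum_{i,j\le m}\eta_1^i\eta_2^j\,\big|E'(y'^{\otimes i}\otimes z'^{\otimes j})-E(y^{\otimes i}\otimes z^{\otimes j})\big|.$$

*(ii) For a one-sided rival with $\eta_1(1+\max|y'|)\to0$, for large $N$ one may take*
$$\sqrt\Delta=C\sum_{i\le m}\sum_v\eta_1^i\,\big|E'(y'^{\otimes i};V=v)-E(y^{\otimes i};V=v)\big|.$$

*Proof.* For (i), take densities relative to the product of the true marginal laws of the $2m$ readings. Expanding the product of channel densities bounds the difference between the two joint densities by the displayed expression. The true density tends uniformly to one.

For (ii), apply the same argument to $(X_1,\dots,X_m,V)$ relative to $\Lambda^m\otimes P_V$. Passing from $V$ to its readings cannot increase the divergence. ∎

Now let $V$ be binary. Write $q_u=\Pr(U=u)$, $\xi=(\sqrt{q_u})_u$ and $A=\operatorname{diag}\{p(u)\}$. A *decomposition* is a finite family of vectors $\zeta_w$ and numbers $p_w\in(0,1)$ with
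$$\sum_w\zeta_w\zeta_w^\top=I,\qquad\sum_wp_w\zeta_w\zeta_w^\top=A.\tag{7}$$
Its *value* at $g$ is $\sum_w(\xi\cdot\zeta_w)^2g(p_w)$.

**Lemma 3.** *Let $g$ be continuous on $(0,1)$, and fix a decomposition. There are one-sided rivals, not depending on $N$, that match the moments in Lemma 2(ii) for all $i\le3$ and have $E'g\{p'(U')\}$ arbitrarily close to its value.*

*Proof.* Put $\bar y_u=e_u/\sqrt{q_u}$. These points lie on the hyperplane $\mathcal H=\{\bar y:\xi\cdot\bar y=1\}$, and
$$\sum q_u\bar y_u\bar y_u^\top=I,\qquad\sum q_up(u)\bar y_u\bar y_u^\top=A.$$
We may take $y(u)=\bar y_u-\xi\in\xi^\perp$.

We first prove an auxiliary fact. *If $M\succ0$ and $\Theta$ is a symmetric 3-tensor with $\Theta(\xi,\cdot,\cdot)=M$, then $\Theta$ is the third moment of a finitely supported positive measure on $\mathcal H$.*

In coordinates on $\mathcal H$, the tensor $\Theta$ prescribes a positive mass and moments of orders one to three, with positive definite covariance. After normalization and an affine map, we need mean zero, identity covariance, and a given third moment. The attainable third moments form a convex set. This set contains $s\,a^{\otimes3}$ for every real $s$ and unit vector $a$: use a standardized two-point variable with third moment $s$ along $a$, and independent signs in orthogonal directions. These lines span the symmetric tensors, so their convex hull is the whole space. This proves the fact.

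Fix $0<p_-<\min p(u)$ and $\max p(u)<p_+<1$, and let $\varepsilon\in(0,1)$. Choose $\tilde\zeta_w$ near $\sqrt{1-\varepsilon}\,\zeta_w$ with $\xi\cdot\tilde\zeta_w\ne0$. For each $w$, create a state with

- probability $q_w'=(\xi\cdot\tilde\zeta_w)^2$,
- position $\bar y_w'=\tilde\zeta_w/(\xi\cdot\tilde\zeta_w)\in\mathcal H$,
- conditional probability $p_w$ of $V=1$.

Define tensors $\Theta_\pm$ by
$$\begin{aligned}\Theta_-+\Theta_+&=\sum q_u\bar y_u^{\otimes3}-\sum q_w'\bar y_w'^{\otimes3},\\ p_-\Theta_-+p_+\Theta_+&=\sum q_up(u)\bar y_u^{\otimes3}-\sum q_w'p_w\bar y_w'^{\otimes3}.\end{aligned}$$
The contractions $M_\pm=\Theta_\pm(\xi,\cdot,\cdot)$ depend continuously on the $\tilde\zeta_w$, because $q'_w\bar y_w'\bar y_w'^\top=\tilde\zeta_w\tilde\zeta_w^\top$. By (7), as $\tilde\zeta_w\to\sqrt{1-\varepsilon}\,\zeta_w$,
$$M_+\to\varepsilon\frac{A-p_-I}{p_+-p_-}\succ0,\qquad M_-\to\varepsilon\frac{p_+I-A}{p_+-p_-}\succ0.$$
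The auxiliary fact supplies measures on $\mathcal H$ with third moments $\Theta_\pm$. Add their atoms as new states, with conditional probabilities $p_\pm$, and put $y'=\bar y'-\xi$.

Third moments of $\bar y$ now match on each event $\{V=v\}$. Contracting with $\xi$ matches all lower moments, including total mass. The new states have total mass close to $\varepsilon$, and $g(p_\pm)$ is fixed. Taking $\varepsilon$ small proves the lemma. ∎

### A.3 Theorem 1(b)

Pass to a subsequence on which $N/N_f$ is bounded. Since $N_f\le r_1^{-4}$, we have $r_1\to0$ along it. By Lemma 1, it suffices to find rivals with $\Delta=O(1/N_f)$ whose estimands stay a fixed amount below the truth.

**Case I.** Take any dependent table. With probability $1/2$, independently of $(U,V)$, set $U'=U$ and $y'=2y(U)$. Otherwise let $U'$ be a blank state with $y'=0$.

This one-sided rival matches the moments with $i\le1$, so $\Delta=O(r_1^2)$. It has $I_f'=I_f/2$ for every $f$, and $\varrho'=\varrho/\sqrt2$.

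**Case II.** Let $V$ be a uniform sign. Let $x(U)=E(V\mid U)$ equal $1/2$ with probability $1/3$ and $-1/4$ with probability $2/3$, with $U$ binary. Put $\rho=8^{-1/2}$, $y=x/\rho$ and $z=V$. Then
$$E(yz)=\rho,\qquad E(y^2z)=1/4,\qquad Ey^3=2^{-1/2}.$$
By (1), $I_f=E\Gamma(x^2)$, where
$$\Gamma(s)=\int\frac{s}{1-t^2s}\,\sigma(dt).$$
Since $\sigma((0,1])>0$, the function $\Gamma$ is strictly convex, so $I_f>\Gamma(\rho^2)$. Fix $b\in(\rho,1)$ with $\Gamma(b^2)<I_f$.

If $r_2$ is bounded below along a further subsequence, the rival of case I suffices. So assume $r_2\to0$. We build a rival that is close to a symmetric binary table with correlation $b$, and repair its moments with rare states.

*Construction.* For a small constant $\theta>0$, set
$$\delta=1-\rho^2/b^2,\quad R=2/\delta,\quad\tau=r_1/r_2\le1,\quad w=\theta\tau,\quad\omega=\theta^2\tau.$$
Let $V'=z'$ have the law $\lambda$ given by
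$$\lambda(\pm1)=\frac{1-w}2,\qquad\lambda(\pm R)=\frac w{2R^2},\qquad\lambda(0)=w(1-R^{-2}).$$
Let $\lambda^*$ be the mixture of $\lambda$ and a point mass at $R$, with weights $7/8$ and $1/8$.

The variable $U'$ has two common states $\pm$, with $y'=\pm\rho/b$ and
$$P'(\pm,z)=\tfrac12\{\lambda(z)-\omega\lambda^*(z)\}\pm\tfrac14bz\,1\{|z|=1\}.$$
It also has two rare states, of total probability $\omega$. Given either rare state, $z'$ has law $\lambda^*$. On the rare event, let $y'=(\delta_\omega/\omega)^{1/2}S$, where $\delta_\omega=1-(1-\omega)\rho^2/b^2\ge\delta$. Here $S$ has two values, mean zero, variance one, and third moment $(\omega/2)^{1/2}\delta_\omega^{-3/2}$. This third moment is bounded, so $S$ is bounded.

*Information.* The following estimates are uniform in $\tau$. For every $z$, $\omega\lambda^*(z)/\lambda(z)=O(\theta)$. Hence in the common rows the ratio $P'/Q'$ is $1\pm bz+O(\theta)$ for $|z|=1$, and $1+O(\theta)$ otherwise. In particular, $P'$ is a probability law for small $\theta$. These rows contribute $\Gamma(b^2)+O(\theta)$ to $I_f'$.

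In the rare rows the ratio is $\lambda^*/\lambda\ge7/8$. By (1), $|f(s)|\le Cs^2$ for $s\ge7/8$. These rows therefore contribute at most $C\omega\{1+1/\lambda(R)\}=O(\theta)$. Fix $\theta$ so small that $I_f'$ stays a fixed amount below $I_f$. From here on, constants may depend on $\theta$.

*Moments.* The first three moments of $z'$ are $0,1,0$, as for $z$. For every $j$, $E'(y'z'^j)=E(yz^j)$, since both equal $\rho$ for odd $j$ and zero for even $j$. By construction $E'y'^2=1$ and $E'y'^3=2^{-1/2}$. Finally,
$$E'(y'^2z')=\Big(\delta_\omega-\omega\frac{\rho^2}{b^2}\Big)\frac R8=\frac{\delta R}8=\frac14.$$
So all moments with $i+j\le3$ match, as do all with $i=1$.

Since $|y'|\le C\tau^{-1/2}$, we have $\eta_1|y'|\le C\eta_2\to0$, and Lemma 2(i) applies. Consider a term with $i+j\ge4$.

- If $i=0$, the moments differ by $O(\tau)$, and the term is $O(\tau\eta_2^4)$.
- If $i\ge2$, both moments are $O(\tau^{1-i/2})$, and the term is $O(\eta_1^i\eta_2^j\tau^{1-i/2})=O(\tau\eta_2^{i+j})$.

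As $\tau\eta_2^4=r_1r_2$, we obtain $\Delta=O\{(r_1r_2)^2\}$.

**Case III.** For binary $V$ with $\Pr(V=1)=\pi$, we have $I_f=Eg_\pi\{p(U)\}$, where
$$g_\pi(p)=\pi f\Big(\frac p\pi\Big)+(1-\pi)f\Big(\frac{1-p}{1-\pi}\Big).$$
We claim that some $g_\pi$ is not operator convex on $(0,1)$. Otherwise every function
$$\frac{g_\pi(\pi s)}\pi=f(s)+\frac{1-\pi}\pi f\Big(1+\frac{\pi(1-s)}{1-\pi}\Big)$$
is operator convex on $(0,1/\pi)$, and so is differentiable. A sum of two convex functions is differentiable only if both are, so $f'(1)$ exists. As $\pi\to0$, the display tends to $f(s)+f'(1)(1-s)$. Pointwise limits preserve operator convexity, so $f$ would be operator convex, a contradiction.

Fix such a $\pi$, and write $g=g_\pi$. There are symmetric $A_1,A_2$ with spectra in $(0,1)$ and a unit vector $\xi$ such that, with $A=(A_1+A_2)/2$,
$$\xi^\top g(A)\xi>\tfrac12\xi^\top g(A_1)\xi+\tfrac12\xi^\top g(A_2)\xi.\tag{8}$$
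Work in an eigenbasis of $A$. After perturbing $\xi$ and changing signs of basis vectors, all coordinates of $\xi$ are positive.

Next append to each matrix the diagonal entry $(\pi-s\xi^\top A\xi)/(1-s)$, which lies in $(0,1)$ for small $s>0$. Replace $\xi$ by $(\sqrt s\,\xi,\sqrt{1-s})$. This preserves (8) and makes $\xi^\top A\xi=\pi$.

Define the table by $q_u=\xi_u^2$ and $p(u)=A_{uu}$. Its $f$-information is the left side of (8). The orthonormal eigenvectors of $A_1$ and $A_2$, divided by $\sqrt2$ and paired with their eigenvalues, form a decomposition. Its value is the right side of (8).

Lemma 3 gives a fixed rival with smaller $I_f$ that matches the moments with $i\le3$. By Lemma 2(ii), $\Delta=O(r_1^4)$. If $m\le3$, then $\Delta=0$ once $r_1$ is small enough, which proves the remaining assertion. ∎

### A.4 Theorem 2

Fix $w\in(0,1/4)$. Independently of $(U,V)$, let $S=0$ with probability $1-w$, and $S=\pm w^{-1/2}$ with probabilities $w(1\pm\sqrt w)/2$. Then $ES^2=ES^3=1$.

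If $S=0$, let $U'$ and $V'$ be blank states. Otherwise let $U'=(S,U)$ and $V'=(S,V)$. Put $y'=Sy(U)$ and $z'=Sz(V)$. First moments vanish in both models, and moments of total degree two and three agree. Lemma 2(i) gives $\Delta=O(r^4)$.

The ratio $P'/Q'$ equals $1/(1-w)$ when both states are blank, and zero when exactly one is. Otherwise it is at most $C/w$, with $C$ depending only on $P$. By convexity,
$$I_f'\le(1-w)^2f\Big(\frac1{1-w}\Big)+2w|f(0+)|+w^2\max\{|f(0+)|,|f(C/w)|\}.$$
This tends to zero with $w$. Choose $w$ so that $I_f'<c$, and apply Lemma 1. ∎

### A.5 Theorem 3

Since $\alpha$ and $\beta$ are affine, in every model
$$E\frac{\alpha\{p(U)\}^2}{\beta\{p(U)\}}=\max_FE\{2\alpha(V)F(U)-\beta(V)F(U)^2\}.\tag{9}$$

*Part (a).* If the claim fails, Section A.1 gives models $M_N'$ with $T_g'<c<T_g^\flat$. Their moments of degree at most two in the true scores converge on each event $\{V=v\}$.

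Let $\mu$ be a weak limit point of the laws of $p'(U')$. Because $U$ is finite, (C) makes every $F$ reachable. Applying (9) with the true maximizer shows that $\mu\succeq\nu$. Hence $T_g^\flat\le\int g\,d\mu\le c$, a contradiction.

*Equation (4) and part (b).* Let $\Phi(M_0,M_1)$ be the infimum of $\sum(\xi\cdot\zeta_w)^2g(p_w)$ over families satisfying (7) with $(M_0,M_1)$ in place of $(I,A)$. This function is convex, positively homogeneous, and never $-\infty$. It is finite when $0\prec M_1\prec M_0$, as one sees by using two values of $p_w$ near 0 and 1.

Thus $\Phi$ has a subgradient $(S_0,S_1)$ at the interior point $(I,A)$. By homogeneity,
$$\operatorname{tr}(S_0M_0+S_1M_1)\le\Phi(M_0,M_1),$$
with equality at $(I,A)$. Applying this to families with one member, and using continuity, gives
$$\zeta^\top(S_0+pS_1)\zeta\le g(p)(\xi\cdot\zeta)^2\qquad\text{for all }\zeta\text{ and all }p\in[0,1].\tag{10}$$

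For $\varepsilon>0$, define
$$g_\varepsilon(p)=\max_{\xi\cdot\zeta=1}\zeta^\top(S_0+pS_1-\varepsilon I)\zeta.$$
By (10), $g_\varepsilon\le g$, and the quadratic form is negative definite on $\xi^\perp$. Maximizing over $\zeta\in\xi+\xi^\perp$ shows that $g_\varepsilon$ is an affine function plus $a(p)^\top J(p)^{-1}a(p)$. Here $a$ and $J$ are affine in $p$, and $J\succ0$ on $[0,1]$. A single congruence diagonalizes $J(0)$ and $J(1)$, so $g_\varepsilon\in\mathcal O$.

Take $\zeta=e_u/\sqrt{q_u}$ at $p=p(u)$, and sum over the $k$ states of $U$ with weights $q_u$. This gives
$$\int g_\varepsilon\,d\nu\ge\operatorname{tr}(S_0+S_1A)-k\varepsilon=\Phi(I,A)-k\varepsilon.$$
Write $s^*$ for the supremum in (4). We have shown that $\Phi(I,A)\le s^*$, and (3) gives $s^*\le T_g^\flat$.

Lemma 3 supplies rivals with $T_g'$ arbitrarily close to $\Phi(I,A)$. Every function of $U$ is affine in $y$, and these rivals match moments of degree at most two on each event $\{V=v\}$. By (9), their laws of $p'(U')$ dominate $\nu$. Thus $T_g^\flat\le\Phi(I,A)$, which proves (4).

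The same rivals have $\Delta=O(r^4)$, and $\Delta=0$ for large $N$ if $m\le3$. Lemma 1 proves (b).

*Part (c).* Up to scale, each $\beta$ in (3) is $\beta_t(p)=tp+(1-t)(1-p)$ for some $t\in(0,1)$. Subtracting from the convex function $\alpha^2/\beta_t$ its chord over $[0,1]$ leaves $-\kappa\,p(1-p)/\beta_t$. Here $\kappa\ge0$, and $\kappa>0$ unless $\alpha$ is a multiple of $\beta_t$. So $\mu\succeq\nu$ if and only if the means agree and
$$\int\frac{p(1-p)}{\beta_t}\,d\mu\le\int\frac{p(1-p)}{\beta_t}\,d\nu\qquad\text{for all }t\in(0,1).$$

Let $e$ denote (5). Since $\min(p,1-p)\le p(1-p)/\beta_t$, every $\mu\succeq\nu$ has misclassification rate at most $e$.

Let $\pi$ be the mean of $\nu$. Letting $t$ tend to 0 and to 1 shows that $e\le\min(\pi,1-\pi)$. Let $\mu$ place masses $1-\pi-e$, $2e$ and $\pi-e$ at $0$, $1/2$ and $1$. It has mean $\pi$, and its integral of $p(1-p)/\beta_t$ equals $e$ for every $t$. Hence $\mu\succeq\nu$, and its misclassification rate is $e$. Apply (a) and (b) with $g=-\min(p,1-p)$. ∎

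### A.6 Theorem 4

The maximal correlation of a normal pair is the absolute value of its correlation (Lancaster 1957).

*Part (a).* For a bin $D$, let $k(s)$ be the probability that a reading falls in $D$ when its uncensored mean is $s$. This function is smooth with bounded derivative. The bins generate the $\sigma$-field and the recording probability is positive, so some bin has $k'(0)\ne0$.

The score $\{1_D-k(0)\}/\{k'(0)\sqrt r\}$ has a true score that converges to $U$ in $L^4$, by dominated convergence. So $U$ is reachable, and likewise $V$. The argument for $\varrho$ in Section A.1, with $F=U$ and $G=\pm V$, proves consistency when $Nr^2\to\infty$.

For the converse, add an independent standard normal variable to $U$ and keep the channels. The maximal correlation becomes $|\psi|/\sqrt2$. The uncensored readings are centered normal in both models, with covariance matrices $I+O(r)$. Hence $\Delta=O(r^2)$, and censoring cannot increase it. Apply Lemma 1 along a subsequence on which $Nr^2$ is bounded.

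*Part (b).* Keep the channels. Let $(U',V')=(U,V)/\sqrt w$ with probability $w$, and $(0,0)$ otherwise. Then
$$I_f'=O(w)+w^2\int f\Big(\frac1w\frac{dP}{dQ}\Big)dQ.$$
Since $|\psi|<1$, $dP/dQ$ belongs to $L^2(Q)$. Also $|f(s)|\le C(1+s^2)$ and $f(s)=o(s^2)$. Dominated convergence shows that $I_f'\to0$ as $w\to0$. Fix $w$ with $I_f'<c$.

The true uncensored readings have density $\phi_r$, where $\phi_s$ is the $\mathcal N(0,I+s\Sigma)$ density on $\mathbb R^{2m}$ for a fixed $\Sigma\succeq0$. The rival density is $(1-w)\phi_0+w\phi_{r/w}$. The two densities agree to first order in $r$, so for small $r$ Taylor's theorem gives
$$|(1-w)\phi_0(x)+w\phi_{r/w}(x)-\phi_r(x)|\le Cr^2(1+|x|^4)e^{-|x|^2/3}.$$
Since $\phi_r(x)\ge C^{-1}e^{-|x|^2/2}$, the chi-square divergence is $O(r^4)$. Censoring cannot increase it, and Lemma 1 completes the proof. ∎
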